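# Distribution-Free Learning with Unbounded Norm Losses in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Haussler's decision theoretic PAC model without a bound on the loss. Hypotheses take values in a Banach space $E$, the loss is $\|y-a\|^p$ with $p\ge1$, and the distribution is only assumed to give some hypothesis finite error. We find a condition on the hypothesis space that is necessary and sufficient for learning with small relative error under every equivalent norm on $E$. If $E$ has nontrivial type, the same condition is necessary and sufficient for each single norm. In particular, a location parameter can be learned under every equivalent norm exactly when $E$ has nontrivial type. Otherwise some equivalent norm rules out every approximation factor below $2^p$.

The learning method averages empirical error minimizers over subsamples, so it outputs convex combinations of hypotheses. Among learners of this kind we also determine, within a factor of 24, the minimax regret for convex Lipschitz losses, for every norm and every hypothesis space of finite diameter. This includes stochastic convex optimization over any bounded convex set. We disregard computational complexity.

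## 1 Introduction

Haussler [12] extended the PAC model to general decision spaces and loss functions, and proposed a relative measure of distance from optimality, the $d_\nu$ metric. His sample size bounds rest on two restrictions.

1. The loss is bounded. This excludes absolute and quadratic loss on the real line. Yet relative error is meaningful at every scale, so his criterion does not need the restriction. Later work on unbounded losses generally replaces it with moment or small-ball conditions on the distribution [7,16], and then the results are no longer distribution independent.

2. The loss can be factored out of the analysis only when decisions are real numbers ([12], Lemma 5). For other decision spaces the bounds require a finite cover of the hypothesis space. In infinite dimensions even the constant functions with values in the unit ball have no such cover.

We remove the first restriction for powers of a norm, and the second for all convex Lipschitz losses. Empirical error minimization alone cannot do the latter, since it fails for some convex Lipschitz losses on the unit ball of a Hilbert space [19,10].

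### 1.1 Overview of the framework

We have an instance space $X$, an outcome space $Y$, a convex decision space $A$ in a real Banach space $E$, a nonempty hypothesis space $\mathcal H$ of functions from $X$ into $A$, and a loss $l:Y\times A\to[0,\infty)$. Examples are drawn independently from a distribution $P$ on $X\times Y$. The error of $h$ is $\mathbf{er}(h)=\mathbf E\,l(y,h(x))$, and $\mathbf{er}^*$ is its infimum over $\mathcal H$. Every $P$ with $\mathbf{er}^*<\infty$ is allowed.

**Definition 1** *The learning problem is* solvable *if for all $0<\alpha,\delta<1$ and $\nu>0$ there are a learner and a sample size such that, for every allowed $P$, the output $\hat h$ satisfies*

$$\mathbf{er}(\hat h)\le\frac{1+\alpha}{1-\alpha}\,\mathbf{er}^*+\frac{\alpha\nu}{1-\alpha}\tag{1}$$

*with probability at least $1-\delta$.*

Inequality (1) is the $L_{\alpha,\nu}$ criterion of [12]. We depart from [12] by letting the learner be randomized and output any function from $X$ into $A$. Our own learners output members of the convex hull $\mathrm{co}\,\mathcal H$.

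Our main case is regression with a *norm loss*, where $Y=A=E$ and $l(y,a)=\|y-a\|^p$. If in addition $X$ is a single point and $\mathcal H=E$, we have the *location problem* of finding an approximate median or $p$-mean. If $X$ is a single point, $\mathcal H=A$ is bounded and $l(y,\cdot)$ is convex and Lipschitz, we have *stochastic convex optimization*.

### 1.2 Summary and discussion of the results

Our bounds use the *linear complexity* $R_m(\mathcal H)$. This is the worst case Rademacher average of the real-valued functions $(x,g)\mapsto g(h(x))$, where $g$ is a linear functional of norm at most one.

Suppose first that $\mathcal H$ has finite diameter. For learners with outputs in $\mathrm{co}\,\mathcal H$ and the hardest convex 1-Lipschitz loss, the minimax expected regret from $m$ examples lies between $R_m/6$ and $4R_m$ (Corollary 1). Earlier methods for general norms lose more than this:

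- Mirror descent gives rates governed by martingale type, which is the right quantity for online learning [22]. These rates were known to be statistically optimal under further assumptions on the space [21].
- For empirical error minimization, Carmon, Livni and Yehudayoff [5] obtain the Rademacher term plus a term that grows with the dimension.
- Vector contraction inequalities [15] can also lose a factor that grows with the dimension.

Corollary 1 shows that stochastic convex optimization on the unit ball of $E$ is possible exactly when $E$ has nontrivial type. This includes James's nonreflexive space [13], where sublinear online regret is impossible [22].

Our main result, Theorem 3, treats arbitrary hypothesis spaces and norm losses. Consider the hypotheses whose values at one instance lie in a ball of radius $r\ge1$. The problem is solvable under all equivalent norms if and only if the linear complexity of these hypotheses is $o(r)$ as $m\to\infty$, uniformly in the instance and the ball. In spaces of nontrivial type this condition also characterizes solvability for the given norm. The condition does not depend on $p$.

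This is a counterpart, for unbounded losses, of the characterization in [2] for bounded real-valued classes. We do not know of an earlier version even for $E=\Re$. The recent work [23] on unbounded metric losses concerns consistency in the realizable case, not uniform sample sizes.

For the location problem with $p=1$ we give a sample size bound in every Banach space of nontrivial type, with no dependence on $\nu$ (Theorem 4). Dimension-free bounds were known for Euclidean norms [6,24]. Theorem 5 shows that without nontrivial type the problem can be as hard as possible.

### 1.3 Overview of methods used

Averaging over subsamples is a form of Breiman's bagging [3,4]. Soloff, Barber and Willett [20] showed that bagging stabilizes arbitrary algorithms with bounded outputs, including vector-valued ones, and our Lemma 2 is a stability bound of this kind. The link between stability and learning is developed in [19].

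The idea that an aggregate of minimizers can succeed for a supremum of simple losses, although each minimizer fails, comes from work on robust classification by Montasser, Hanneke and Srebro [17]. We also recall a recent leave-one-out analysis of bagging in that setting by Montasser, which we have not been able to consult.

We pass from leave-one-out bounds to high confidence by the martingale argument of [1], in the form given in [9]. The comparison of seen and unseen signs in our lower bounds is standard (see [21]). To use it we must make a norm imitate a linear loss at a *bounded* distance, since distant outcomes would inflate $\mathbf{er}^*$ and hide the regret. Lemmas 4 and 5 do this.

### 1.4 Organization of the paper

Section 2 defines the learning method. Section 3 gives upper and lower bounds for hypothesis spaces of finite diameter, and section 4 proves the characterization. Applications are in section 5. Two constructions of equivalent norms are deferred to the appendix.

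### 1.5 Notational conventions

We write $E^*$ for the dual of $E$ and $\widehat{\mathbf{er}}$ for empirical error. The symbols $\sigma_1,\sigma_2,\ldots$ denote independent uniform signs. All functions, including the selection of approximate minimizers, are assumed measurable. This is no restriction when $P$ has countable support, and all our lower bounds use finite supports.

The space $E$ has *type* $s$ if there is a constant $C$ such that $\mathbf E\|\sum\sigma_iv_i\|\le C(\sum\|v_i\|^s)^{1/s}$ for all finite sequences $(v_i)$. It has *nontrivial type* if this holds for some $s>1$. Examples are finite dimensional spaces, Hilbert spaces and $L^q$ for $1<q<\infty$. By theorems of Giesy and Pisier ([8], chapter 13), the following are equivalent:

- $E$ has nontrivial type.
- $E^*$ has nontrivial type.
- For some $n$, there are no unit vectors $e_1,\ldots,e_n\in E$ with

$$\Big\|\sum c_ie_i\Big\|\ge\frac12\sum|c_i|\quad\text{for all real }c_i.\tag{2}$$

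## 2 Learning by averaging minimizers

### 2.1 Linear complexity

**Definition 2** *The* diameter *of $\mathcal H$ is the supremum of $\|h(x)-h'(x)\|$ over $x\in X$ and $h,h'\in\mathcal H$. The* linear complexity *of $\mathcal H$ is*

$$R_m(\mathcal H)=\sup\ \mathbf E\,\sup_{h\in\mathcal H}\frac1m\sum_{i=1}^m\sigma_ig_i(h(x_i)),$$

*where the outer supremum is over $x_i\in X$ and $g_i\in E^*$ with $\|g_i\|\le1$.*

This quantity is unchanged if we take the convex hull of $\mathcal H$ or add a fixed function to its members. Also, $R_1$ is half the diameter, and $mR_m$ is nondecreasing because we may take $g_i=0$.

**Lemma 1** *$R_m(\mathcal H)$ is the supremum of $\frac1m\sum_i\|\mathbf E\,\sigma_ih_\sigma(x_i)\|$ over all $x_1,\ldots,x_m$ and all families $(h_\sigma)$ in $\mathcal H$ indexed by $\sigma\in\{-1,1\}^m$. Moreover, $R_{3m}\ge R_m/2$.*

Proof. For the first claim, choose a hypothesis separately for each $\sigma$ and then optimize each $g_i$. For the second, repeat each $x_i$ three times and index the same family by the majorities of the $m$ triples of signs. Given the majorities, each sign has expectation equal to half the majority of its triple. □

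### 2.2 The averaged rule

Fix $m\ge1$ and a tolerance $\eta>0$. For each sequence of $m$ examples, select a hypothesis whose empirical error is within $\eta$ of the infimum over $\mathcal H$. The selection is otherwise arbitrary. Given a longer sample and an ordered $m$-tuple $J$ of distinct indices, let $h_J$ be the hypothesis selected for the examples in $J$. The *averaged rule* outputs the mean of $h_J$ over all $J$. It is symmetric in the examples.

For the next two lemmas, fix examples $(x_1,y_1),\ldots,(x_n,y_n)$ with $n\ge2m$. Let $J$ be uniformly random and put

$$a_i^+=\mathbf E\big(h_J(x_i)\mid i\in J\big),\qquad a_i^-=\mathbf E\big(h_J(x_i)\mid i\notin J\big).$$

Thus $a_i^-$ is the decision at $x_i$ of the averaged rule trained without example $i$. We show that $a_i^-$ is close to $a_i^+$ on average, and that $a_i^+$ has small loss on average.

**Lemma 2** *If every $h_J$ belongs to $\mathcal H'\subset\mathcal H$, then $\frac1n\sum_i\|a_i^+-a_i^-\|\le2R_m(\mathcal H')$.*

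Proof. Choose $g_i$ of norm at most one with $g_i(a_i^+-a_i^-)=\|a_i^+-a_i^-\|$, and write $f_i(h)=g_i(h(x_i))$. These functions depend on the sample but not on $J$.

Let $J=(j_1,\ldots,j_m)$, and let $J'=(j_1',\ldots,j_m')$ be a uniformly random tuple of distinct indices disjoint from $J$. Each index belongs to each tuple with probability $m/n$. Given $i\in J'$, the tuple $J$ is uniform among those that avoid $i$. Hence

$$\frac1n\sum_i\|a_i^+-a_i^-\|=\mathbf E\,\frac1m\sum_{t=1}^m\big(f_{j_t}(h_J)-f_{j'_t}(h_J)\big)\le\mathbf E\sup_{h\in\mathcal H'}\frac1m\sum_{t=1}^m\big(f_{j_t}(h)-f_{j'_t}(h)\big).$$

Exchanging $j_t$ and $j_t'$ preserves the distribution of $(J,J')$, so we may multiply the $t$-th term on the right by $\sigma_t$. Splitting the supremum into two gives the result. □

**Lemma 3** *If $l(y,\cdot)$ is convex for every $y$, then $\frac1n\sum_il(y_i,a_i^+)\le\widehat{\mathbf{er}}(h)+\eta$ for every $h\in\mathcal H$.*

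Proof. Let $\widehat{\mathbf{er}}_J$ be the empirical error on $J$. By Jensen's inequality the left side is at most

$$\frac1n\sum_i\mathbf E\big(l(y_i,h_J(x_i))\mid i\in J\big)=\mathbf E\,\widehat{\mathbf{er}}_J(h_J)\le\mathbf E\,\widehat{\mathbf{er}}_J(h)+\eta=\widehat{\mathbf{er}}(h)+\eta.\ \square$$

## 3 Hypothesis spaces of finite diameter

### 3.1 Factoring out a convex loss

**Theorem 1** *Let $\mathcal H$ have diameter $D<\infty$, and let each $l(y,\cdot)$ be convex and $\Lambda$-Lipschitz on $A$. Let $\hat h_t$ be the averaged rule trained on the first $t$ examples. Then for $t\ge2m-1$,*

$$\mathbf E\,\mathbf{er}(\hat h_t)\le\mathbf{er}^*+\eta+2\Lambda R_m(\mathcal H).$$

*Moreover, with probability at least $1-\delta$, the mean $\bar h$ of $\hat h_{2m-1},\ldots,\hat h_{3m-2}$ satisfies*

$$\mathbf{er}(\bar h)\le\mathbf{er}^*+\eta+2\Lambda R_m(\mathcal H)+2\Lambda D\sqrt{2\ln(2/\delta)/m}.$$

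Proof. Fix $h\in\mathcal H$, and for $n\ge2m$ let

$$Z_n=l(y_n,\hat h_{n-1}(x_n))-l(y_n,h(x_n)).$$

Then $|Z_n|\le\Lambda D$. Let $\mathcal G_n$ be generated by the unordered first $n$ examples and the sequence of later examples. Given $\mathcal G_n$, each of the first $n$ examples is equally likely to be last. Lemmas 2 and 3 therefore give

$$\mathbf E(Z_n\mid\mathcal G_n)=\frac1n\sum_il(y_i,a_i^-)-\widehat{\mathbf{er}}(h)\le\eta+2\Lambda R_m(\mathcal H).\tag{3}$$

Given the first $n-1$ examples, on the other hand, $Z_n$ has expectation $\mathbf{er}(\hat h_{n-1})-\mathbf{er}(h)$. This proves the first claim.

For the second, let $\bar Z$ be the mean of $Z_{2m},\ldots,Z_{3m-1}$, and let $b=\Lambda D\sqrt{2\ln(2/\delta)/m}$. The variable $Z_n$ is measurable with respect to $\mathcal G_{n-1}\supset\mathcal G_n$. By (3) and the Hoeffding–Azuma inequality in reverse time, $\bar Z\le\eta+2\Lambda R_m+b$ with probability at least $1-\delta/2$.

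The same inequality in forward time, together with convexity, gives $\mathbf{er}(\bar h)-\mathbf{er}(h)\le\bar Z+b$ with probability at least $1-\delta/2$. Combine these and let $\mathbf{er}(h)$ decrease to $\mathbf{er}^*$. □

### 3.2 Making a norm behave linearly

**Lemma 4** *Let $w$ be a random vector in $E$ with finite range and $\|w\|\le D$. Let $w_1,\ldots,w_T$ be independent copies of $w$, and put $\tau=\frac1T\mathbf E\|\sum_j(w_j-\mathbf Ew)\|$. For every $B\ge TD$ there is a vector $u$ with*

$$\big|\,\|u\|-B\,\big|\le TD\qquad\text{and}\qquad\mathbf E\|u-w\|\le\|u\|-\|\mathbf Ew\|+\tau.$$

Proof. Write $\mathbf Ew=\|\mathbf Ew\|e$ with $\|e\|=1$, and let $u_j=Be-w_1-\cdots-w_j$. Then $\|u_0\|=B$ and $\mathbf E\|u_T\|\le B-T\|\mathbf Ew\|+T\tau$. Hence for some $j<T$,

$$\mathbf E\big(\|u_j-w_{j+1}\|-\|u_j\|\big)\le\tau-\|\mathbf Ew\|.$$

Since $w_{j+1}$ is independent of $u_j$, some value of $u_j$ has the required properties. □

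For a fixed $w$, the law of large numbers in the span of its range gives $\tau\to0$ as $T\to\infty$. If $E$ has type $s>1$, symmetrization gives $\tau\le2CDT^{1/s-1}$, uniformly in $w$. In other spaces we can obtain uniformity by changing the norm. The next lemma is proved in the appendix.

**Lemma 5** *Let $E$ be infinite dimensional. For $i=1,2,\ldots$ let $W_i\subset E$ be finite and let $g_i\in E^*$ have norm at most one. There are a norm $N$ with $\|\cdot\|\le N\le31\|\cdot\|$ and vectors $v_i$ with $N(v_i)=1$ such that*

$$N(Bv_i-w)=B-g_i(w)\quad\text{whenever }w\in W_i\text{ and }B\ge50\|w\|.$$

We will use the following construction three times. Take instances $x_1,\ldots,x_n$, a family $(h_\sigma)$ as in Lemma 1, and a fixed hypothesis $h_0$. Put

$$w_i=\sigma_i\big(h_\sigma(x_i)-h_0(x_i)\big),\qquad\text{so that}\qquad\mathbf Ew_i=\mathbf E\,\sigma_ih_\sigma(x_i).$$

Given vectors $u_i$, let $P_\sigma$ choose $i$ uniformly and return the example

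$$(x_i,y_i),\qquad y_i=h_0(x_i)+\sigma_iu_i.\tag{4}$$

Then $y_i-h_\sigma(x_i)=\sigma_i(u_i-w_i)$. Call $i$ *seen* if it is chosen in the training sample. The set of seen indices is independent of $\sigma$. Given that set, the unseen signs are independent of the learner's output.

### 3.3 A matching lower bound

**Theorem 2** *Let $\mathcal H$ have finite diameter, $Y=E$ and $l(y,a)=\|y-a\|$. Every learner that uses $m$ examples and outputs members of $\mathrm{co}\,\mathcal H$ satisfies*

$$\sup_P\big(\mathbf E\,\mathbf{er}(\hat h)-\mathbf{er}^*\big)\ge R_m(\mathcal H)/6.$$

Proof. Let $n=3m$ and $\epsilon>0$. By Lemma 1 choose a family with $\frac1n\sum\|\mathbf Ew_i\|\ge R_m/2-\epsilon$. Choose each $u_i$ by Lemma 4 with $\tau\le\epsilon$, and put $U=\frac1n\sum\|u_i\|$. For the distributions (4) with $\sigma$ random,

$$\mathbf E\,\mathbf{er}^*\le U-R_m/2+2\epsilon.$$

Choose $g_i$ of norm at most one with $g_i(u_i)=\|u_i\|$. Then

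$$\|y_i-\hat h(x_i)\|\ge\|u_i\|-\sigma_ig_i\big(\hat h(x_i)-h_0(x_i)\big).$$

The subtracted term has mean zero for unseen $i$. Its sum over the seen indices has mean at most $mR_m$, because $\hat h\in\mathrm{co}\,\mathcal H$. Thus $\mathbf E\,\mathbf{er}(\hat h)\ge U-R_m/3$. Subtract and let $\epsilon\to0$. □

**Corollary 1** *Let $\mathcal H$ have finite diameter. Let $V_n$ be the minimax expected regret from $n$ examples among learners with outputs in $\mathrm{co}\,\mathcal H$, maximized over convex 1-Lipschitz losses. Then*

$$R_n(\mathcal H)/6\le V_n\le4R_n(\mathcal H).$$

*In particular, for stochastic convex optimization on the unit ball of $E$, $V_n\to0$ if and only if $E$ has nontrivial type.*

Proof. Apply Theorem 2, and Theorem 1 with $m=\lceil n/2\rceil$ and $\eta\to0$, noting that $R_m\le2R_n$. The linear complexity of the unit ball is

$$\beta_m=\sup_{\|g_i\|\le1}\frac1m\,\mathbf E\Big\|\sum_{i=1}^m\sigma_ig_i\Big\|.\tag{5}$$

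If $E^*$ has type $s>1$, then $\beta_m=O(m^{1/s-1})$. Otherwise (2), applied in $E^*$, gives $\beta_m\ge1/2$ for all $m$. □

## 4 The general case

We now allow $\mathcal H$ to have infinite diameter, and measure its complexity relative to scale.

**Definition 3** *Let $\mathcal H(x,c,r)=\{h\in\mathcal H:\|h(x)-c\|\le r\}$. The* relative complexity *of $\mathcal H$ is*

$$\rho_m=\sup\frac{R_m(\mathcal H(x,c,r))}{r},$$

*where the supremum is over all $x\in X$, $c\in E$ and $r\ge1$ for which this set is nonempty.*

If $\rho_1<\infty$, then with $K=\max(1,2\rho_1)$ we have, for all $h,h'\in\mathcal H$ and $x_0\in X$,

$$\sup_x\|h(x)-h'(x)\|\le K\max\big(1,\|h(x_0)-h'(x_0)\|\big).\tag{6}$$

This follows by taking $c=h'(x_0)$, since $R_1$ is half the diameter. Note that $\rho_1\le m\rho_m$, so (6) holds whenever $\rho_m\to0$.

**Theorem 3** *Let $E$ be a Banach space, $Y=A=E$, $\mathcal H$ any nonempty set of functions from $X$ into $E$, and $1\le p<\infty$. The following are equivalent.*

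1. *$\rho_m\to0$ as $m\to\infty$.*
2. *For every equivalent norm $N$ on $E$, the problem with loss $N(y-a)^p$ is solvable.*

*If $E$ has nontrivial type, they are also equivalent to the following.*

3. *The problem with loss $\|y-a\|^p$ is solvable.*

### 4.1 Proof of sufficiency

Assume condition 1. Passing to an equivalent norm changes $\rho_m$ by at most a constant factor, so it suffices to treat the given norm.

Put $F=1+\mathbf{er}^*$ and let $\eta\le1$. Fix $h^*\in\mathcal H$ with $\mathbf{er}(h^*)\le\mathbf{er}^*+\eta$. Consider $n=2m$ examples, and define $s\ge0$ by $s^p=\widehat{\mathbf{er}}(h^*)$. Thus $\mathbf Es^p\le F$.

On any $m$-tuple $J$, the empirical errors of $h^*$ and $h_J$ are at most $2s^p$ and $2s^p+1$. By Minkowski's inequality, some $j\in J$ has $\|h_J(x_j)-h^*(x_j)\|\le4s+1$. By (6), every $h_J$ is therefore uniformly within

$$r=K(4s+1)\tag{7}$$

of $h^*$. So each $\|a_i^+-a_i^-\|$ is at most $2r$, and by Lemma 2 their mean is at most $2r\rho_m$. The mean of their $p$-th powers is then at most $(2r)^p\rho_m$. Lemma 3 and Minkowski's inequality give

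$$\Big(\frac1n\sum_i\|y_i-a_i^-\|^p\Big)^{1/p}\le(s^p+\eta)^{1/p}+2r\rho_m^{1/p}.$$

Now take $L^p$ norms over the sample. By symmetry, the averaged rule $\hat h$ on $2m-1$ examples satisfies

$$\big(\mathbf E\,\mathbf{er}(\hat h)\big)^{1/p}\le(\mathbf{er}^*+2\eta)^{1/p}+10K(F\rho_m)^{1/p}.$$

Hence for any $\theta>0$ we can choose $\eta$ and $m$, independently of $P$, so that $\mathbf E\,\mathbf{er}(\hat h)\le\mathbf{er}^*+\theta F$.

It remains to raise the confidence. By Markov's inequality for $1+\mathbf{er}(\hat h)$, we have $\mathbf{er}(\hat h)\le\mathbf{er}^*+2\theta F$ with probability at least $\theta/(1+2\theta)$. Generate enough independent candidates that one of them satisfies this with probability at least $1-\delta/3$.

By (7) and Markov's inequality, with probability at least $1-\delta/3$ all candidates are uniformly within $CF^{1/p}$ of $h^*$, where $C$ does not depend on $P$. For such a candidate $h$, the variable $Z=l(y,h(x))-l(y,h^*(x))$ satisfies

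$$|Z|\le pCF^{1/p}\big(\|y-h^*(x)\|+CF^{1/p}\big)^{p-1}.$$

Thus $Z/F$ is bounded if $p=1$, and has a bounded moment of order $p/(p-1)>1$ otherwise. The bounds do not depend on $P$, so the weak law of large numbers holds uniformly. A validation sample of size independent of $P$ therefore estimates all the differences $\mathbf{er}(h)-\mathbf{er}(h^*)$ within $\theta F$, with probability at least $1-\delta/3$.

Output the candidate with the least validation error. With probability at least $1-\delta$, its error is at most $\mathbf{er}^*+4\theta F$. Taking $4\theta=\alpha\min(1,\nu)$ gives (1). □

### 4.2 Proof of necessity

Assume condition 1 fails. We find an equivalent norm for which the problem is not solvable. When $E$ has nontrivial type, this will be the given norm.

*Case 1: $\rho_1=\infty$.* Fix a learner and a sample size $m$. For arbitrarily large $Q$ there are $r\ge1$, hypotheses $h,h'\in\mathcal H(x_0,c,r)$ and an instance $x$ with $\|h(x)-h'(x)\|\ge Qr$. Put mass $1-1/(2m)$ on $(x_0,c)$, and the remaining mass on either $(x,h(x))$ or $(x,h'(x))$. Both distributions have $\mathbf{er}^*\le r^p$.

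With probability at least $1/2$ the sample contains only $(x_0,c)$. So for one of the two distributions, $\mathbf{er}(\hat h)\ge(Qr/2)^p/(2m)$ with probability at least $1/4$. For large $Q$ this violates (1) with $\alpha=1/2$ and $\nu=1$.

*Case 2: $\rho_1<\infty$.* Let $D=2\rho_1$, and choose $\gamma>0$ such that $\rho_n>\gamma$ for infinitely many $n$. For each such $n$, take a set $\mathcal H(x,c,r_n)$ whose linear complexity $R_n$ exceeds $\gamma r_n$. We measure its vectors in units of $r_n$ and errors in units of $r_n^p$. Since $r_n\ge1$, the parameter $\nu=1$ becomes at most one in these units. By Lemma 1 the construction (4) can be carried out with

$$\|w_i\|\le D,\qquad\frac1n\sum_i\|\mathbf Ew_i\|\ge\gamma.$$

We claim that there are an equivalent norm $N$ and a constant $C_0$, both independent of $n$, with the following property. For every $B$ above a threshold independent of $n$, we can choose the $u_i$ so that $|N(u_i)-B|\le C_0$ and the variables $\zeta_i=N(u_i-w_i)-N(u_i)$ satisfy

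$$|\zeta_i|\le D,\qquad\mathbf E\zeta_i\le\gamma/2-\|\mathbf Ew_i\|.$$

If $E$ has nontrivial type, use the given norm and Lemma 4, with $T$ so large that $\tau\le\gamma/2$. Otherwise $E$ is infinite dimensional. Then apply Lemma 5 to all pairs $(n,i)$ at once, with $W_i$ the range of $w_i$ and $g_i(\mathbf Ew_i)=\|\mathbf Ew_i\|$, and take $u_i=Bv_i$. This proves the claim.

Let $U=\frac1n\sum N(u_i)^p$. As $B\to\infty$, uniformly in $n$ and $i$,

$$N(u_i-w_i)^p=N(u_i)^p+pB^{p-1}\zeta_i+O(B^{p-2}).$$

We can therefore fix $B\ge3C_0$, independently of $n$, so that $\mathbf E\,\mathbf{er}^*\le U-\kappa$, where $\kappa=pB^{p-1}\gamma/4$. Put $M=(4B)^p$, so that $U\le M$. By Markov's inequality,

$$\mathbf{Pr}\big(\mathbf{er}^*\le U-\kappa/2\big)\ge\kappa/(2M).\tag{8}$$

Now fix a learner and $m$, and condition on the seen indices and the output. For unseen $i$, the loss truncated at $M$ has mean at least $N(u_i)^p$. Indeed, if both possible outcomes are within distance $4B$ of $\hat h(x_i)$, this follows from the triangle inequality and convexity. Otherwise both distances are at least $4B-2N(u_i)\ge N(u_i)$.

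These truncated losses are independent, and at most $m$ indices are seen. By Chebyshev's inequality, $\mathbf{er}(\hat h)\ge U-\kappa/4$ with probability tending to one as $n\to\infty$.

Combining this with (8), for large $n$ some $P_\sigma$ has $\mathbf{er}^*\le M$ and

$$\mathbf{Pr}\big(\mathbf{er}(\hat h)\ge\mathbf{er}^*+\kappa/4\big)>\kappa/(4M).$$

This violates (1) for $\nu=1$, $\delta=\kappa/(4M)$ and a small $\alpha$ that depends only on $\kappa$ and $M$. None of these parameters depends on $m$, so the problem is not solvable. □

## 5 Some applications

### 5.1 Estimating a location parameter

Here $\rho_m$ is the quantity $\beta_m$ of (5), and we can give explicit bounds.

**Theorem 4** *There is an absolute constant $c>0$ such that the following hold for the location problem with loss $\|y-a\|$ in any Banach space $E$.*

1. *The averaged rule on $2m-1$ examples satisfies $\mathbf E\,\mathbf{er}(\hat h)\le(1+8\beta_m)(\mathbf{er}^*+\eta)$.*
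2. *If $\beta_m\le c\alpha$ and $m\ge\ln(2/\delta)/(c\alpha^2)$, then for every $\nu>0$, $5m$ examples suffice to achieve (1) with probability at least $1-\delta$.*
3. *If $E$ is infinite dimensional, there is a norm within a factor of 31 of the given one such that, for every $m$ and every learner using $m$ examples, some $P$ has $\mathbf E\,\mathbf{er}(\hat h)\ge(1+c\beta_m)\mathbf{er}^*>0$.*

Proof. For part (1), take $2m$ examples and any $a\in E$. The triangle inequality gives

$$\|h_J-a\|\le\widehat{\mathbf{er}}_J(h_J)+\widehat{\mathbf{er}}_J(a)\le4\,\widehat{\mathbf{er}}(a)+\eta.$$

Apply Lemma 2 to the ball of this radius about $a$, add the bound of Lemma 3, and take expectations.

For part (2), let $\eta=\alpha\nu/2$ and $F=\mathbf{er}^*+\eta$, and fix $a$ with $\mathbf{er}(a)\le F$. We first locate $a$ roughly, by a device of Nemirovski and Yudin [18]. Among $m$ examples, let $z$ be the one that is the center of the smallest ball containing more than half of them. Except with probability $e^{-m/8}$, more than half of the examples lie within $4F$ of $a$. In that case the ball about $z$ has radius at most $8F$ and contains one of these examples. So $\|z-a\|\le12F$ and $\mathbf{er}(z)\le13F$.

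On $m$ new examples, let $r$ be the $\lceil7m/8\rceil$-th smallest value of $\|y-z\|$. By the Dvoretzky–Kiefer–Wolfowitz inequality, except with probability $2e^{-m/128}$,

$$P(\|y-z\|\le r)\ge3/4\qquad\text{and}\qquad P(\|y-z\|\ge r)\ge1/16.$$

The second bound gives $r\le208F$. The first shows that any $b$ with $d=\|b-z\|\ge3r$ satisfies

$$\mathbf{er}(b)-\mathbf{er}(z)\ge\tfrac34(d-2r)-\tfrac14d\ge0.$$

The ball of radius $3r$ about $z$ therefore has optimal error $\mathbf{er}^*$. Apply Theorem 1 to this ball, with the remaining $3m$ examples and confidence parameter $\delta/2$. For small $c$, the total failure probability is at most $\delta$ and the error is at most $\mathbf{er}^*+\eta+\alpha F$. This implies (1).

For part (3), let $n=3^jm$, where $j$ is an absolute constant chosen below. For each $m$, Lemma 1 gives a family in the unit ball, with $h_0=0$, such that $\frac1n\sum\|\mathbf Ew_i\|\ge\beta_m/2^{j+1}$. Apply Lemma 5 to all these families at once, as in section 4.2, and take $u_i=50v_i$. For the resulting norm $N$, the distributions (4) have $0<\mathbf{er}^*\le50$ and

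$$\mathbf E\,\mathbf{er}^*\le50-\beta_m/2^{j+1}.$$

An output with $N(\hat h)>100$ is worse than zero, so we may assume $\|\hat h\|\le100$. Choose functionals $\phi_i$ with $|\phi_i|\le N$ and $\phi_i(u_i)=50$. They have norm at most 31 in $E^*$, and $N(y_i-\hat h)\ge50-\sigma_i\phi_i(\hat h)$. Separating seen and unseen indices as in Theorem 2 gives

$$\mathbf E\,\mathbf{er}(\hat h)\ge50-3100\,\beta_m/3^j.$$

Choose $j$ so that $3100/3^j\le2^{-j-2}$. □

For example, $O((k+\ln(1/\delta))/\alpha^2)$ examples suffice for every norm on $\Re^k$, since John's theorem gives $\beta_m\le\sqrt{k/m}$. For any norm equivalent to that of $L^q$, $1<q<\infty$, the bound is $O(\alpha^{-\max(2,q)}+\alpha^{-2}\ln(1/\delta))$, with a constant depending on $q$ and the norm.

In any normed space, outputting a single example gives expected error at most $2^p\,\mathbf{er}^*$. The next result, proved in the appendix, shows that further examples may not improve this factor.

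**Theorem 5** *If $E$ has nontrivial type, the location problem is solvable for every equivalent norm and every $p\ge1$. Otherwise there is an equivalent norm with the following property. For every $p\ge1$, $\epsilon>0$, learner and sample size, some finitely supported $P$ satisfies*

$$\mathbf{Pr}\big(\mathbf{er}(\hat h)\ge(2^p-\epsilon)\,\mathbf{er}^*\big)\ge1-\epsilon,$$

*and $\mathbf{er}^*$ can be taken arbitrarily large.*

The change of norm cannot be avoided, either here or in Theorem 3. In $\ell^1$ with its usual norm and $p=1$, the loss is a sum over coordinates. Applying Theorem 4(1) to each coordinate with exact medians gives $\mathbf E\,\mathbf{er}(\hat h)\le(1+8/\sqrt m)\,\mathbf{er}^*$. Since $\mathbf{er}(\hat h)\ge\mathbf{er}^*$, Markov's inequality shows that this problem is solvable, although $\beta_m=1$.

### 5.2 Neural networks with many outputs

Let $X$ be a Euclidean unit ball and let $E=\Re^k$ be Euclidean. Let $\mathcal H$ consist of the networks $x\mapsto W_L\psi(W_{L-1}\cdots\psi(W_1x))$, where $L\ge2$ and $\psi(t)=\max(t,0)$. Each $W_j$ has Frobenius norm at most one, and the widths are arbitrary.

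**Corollary 2** *For these networks and any convex 1-Lipschitz loss, the averaged rule on $2m-1$ examples has expected regret at most $\eta+12\sqrt{L/m}$.*

Proof. Let $\mathbf F$ be the class of functions computed by one unit of the last hidden layer. First optimize $W_L$, and then use the homogeneity of $\psi$ and the bound on $W_{L-1}$. This gives

$$\sup_{h\in\mathcal H}\sum_i\sigma_ig_i(h(x_i))\le\sup_{f\in\mathbf F,\ \|u\|\le1}\ \sum_i\sigma_if(x_i)g_i(u).$$

Both factors lie in $[-1,1]$. By the identity $4ab=(a+b)^2-(a-b)^2$ and the contraction principle [14], $R_m(\mathcal H)\le2(R_m(\mathbf F)+1/\sqrt m)$. Theorem 1 of [11] gives $R_m(\mathbf F)\le(\sqrt{2L\ln2}+1)/\sqrt m$. Hence $R_m(\mathcal H)\le6\sqrt{L/m}$, and our Theorem 1 applies. □

The bound does not depend on $k$. At a fixed unit input these networks produce every vector in the unit ball, so by [10] an empirical error minimizer can need $\Omega(k)$ examples.

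If we add an unrestricted bias vector to the outputs, then $\rho_m\le2\beta_m+R_m(\mathcal H)$. By Theorem 3 the resulting problem is solvable under quadratic loss, with no bound on the outcomes.

### 5.3 Other unbounded hypothesis spaces

Let $X=[0,1]$, and let $\mathcal H$ be the set of all solutions in $\Re^k$ of $h'(x)=V(x,h(x))$, where $V$ is continuous and uniformly Lipschitz in its second argument. For $h,h_0\in\mathcal H(x,c,r)$, Gronwall's inequality shows that the functions $(h-h_0)/r$ are uniformly bounded and uniformly Lipschitz. They lie in one compact set for the supremum norm, so $\rho_m\to0$. Fitting a trajectory is therefore solvable for every norm loss.

In contrast, any vector space of real-valued functions of dimension at least two contains a nonzero function vanishing at a given instance. For such a space $\rho_1=\infty$. Unrestricted linear regression thus needs assumptions on the distribution, whatever the learner.

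## 6 Conclusion

For norm losses in spaces of nontrivial type, the boundedness assumption of [12] can be replaced by a condition on the hypothesis space that is both necessary and sufficient. In other Banach spaces the condition remains sufficient, and it is necessary for solvability under all equivalent norms.

Several questions remain. We have not characterized solvability for a single norm on a space without nontrivial type. Theorem 3 is qualitative, and its sharp sample complexity is unknown. The constant factor lower bound of Theorem 2 covers only learners with outputs in $\mathrm{co}\,\mathcal H$. Finally, the averaged rule calls an empirical error minimizer many times, and we have not studied the cost of doing so.

## 7 Appendix

Both constructions use Mazur's observation. If $F\subset E$ is finite dimensional, there is a closed subspace $G$ of finite codimension with

$$\|f\|\le2\|f+z\|\quad\text{for all }f\in F,\ z\in G.\tag{9}$$

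To obtain $G$, take finitely many functionals of norm one whose maximum at each $f\in F$ is at least $\|f\|/2$, and intersect their kernels.

### 7.1 Proof of Lemma 5

We construct unit vectors $e_i$ and functionals $\psi_i$ of norm at most 3 such that $\psi_i(e_i)=1$, while $\psi_i$ vanishes on $W_i$ and on every $e_j$ with $j\ne i$.

At step $i$, let $F$ be spanned by $W_i$ and $e_1,\ldots,e_{i-1}$, and take $G$ as in (9). Choose a unit vector $e_i\in G$ annihilated by $\psi_1,\ldots,\psi_{i-1}$. By (9), its distance from $F$ is at least $1/3$. The Hahn–Banach theorem then supplies $\psi_i$.

Put

$$\phi_i=10\psi_i+g_i,\qquad N(z)=\max\Big(\|z\|,\ \sup_i|\phi_i(z)|\Big),\qquad v_i=e_i/\phi_i(e_i).$$

Then $\|\cdot\|\le N\le31\|\cdot\|$ and $\|v_i\|\le1/9$. Let $w\in W_i\cup\{0\}$ and $B\ge50\|w\|$. We have

$$\phi_i(Bv_i-w)=B-g_i(w)\ge49B/50.$$

Every other term in the definition of $N(Bv_i-w)$ is at most $B/9+31B/50$, which is no larger. This proves the identity, and the case $w=0$ gives $N(v_i)=1$. □

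### 7.2 Proof of Theorem 5

The first claim follows from Theorem 3, since $\beta_m\to0$.

Suppose $E$ does not have nontrivial type. Then neither does any closed subspace of finite codimension. For $n=2,3,\ldots$ we choose a *block* of unit vectors satisfying (2). It consists of a vector $y_i$ for each $i\in I_n=\{1,\ldots,n^2\}$ and a vector $a_S$ for each $n$-element subset $S$ of $I_n$.

After choosing a block, apply (9) to the span of the blocks so far, and choose all later blocks in the resulting subspace. On the span of all the blocks, the projection onto any one block then has norm at most 4.

For $j\in I_n$, define a functional $\phi_j$ that vanishes on the other blocks and satisfies

$$\phi_j(y_i)=2\cdot\mathbf 1_{i=j}-2/n^2,\qquad\phi_j(a_S)=\mathbf 1_{j\in S}-1/n.$$

These functionals have norm at most 16 and sum to zero. Extend them to $E$ by the Hahn–Banach theorem, and subtract from each the mean of the $n^2$ extensions. They keep their values on the blocks, have norm at most 32, and now sum to zero on all of $E$.

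Let $N(z)$ be the supremum of $\|z\|/2$ and all the $|\phi_j(z)|$, over all blocks. This is an equivalent norm. Within block $n$,

$$N(y_i-y_{i'})=2\ \text{ for }i\ne i',\qquad N(y_i-a_S)\le1+1/n\ \text{ for }i\in S.$$

Moreover, for every $a\in E$,

$$\frac1{n^2}\sum_{i\in I_n}N(y_i-a)\ge\frac1{n^2}\sum_{i\in I_n}\phi_i(y_i-a)=2-\frac2{n^2}.\tag{10}$$

Choose $S$ uniformly, and let $P$ be uniform on $\{y_i:i\in S\}$. The distances above give $1\le\mathbf{er}^*\le(1+1/n)^p$.

Condition on a sample of fixed size and on the output $\hat h$. The unseen part of $S$ is a uniformly random subset, of the appropriate size, of the unseen part of $I_n$. The numbers $N(y_i-\hat h)$ all lie in an interval of length 2. By Chebyshev's inequality, their mean over $S$ minus their mean over $I_n$ tends to zero in probability as $n\to\infty$, uniformly over learners.

By (10) and Jensen's inequality, $\mathbf{er}(\hat h)\ge(2^p-\epsilon)\,\mathbf{er}^*$ with probability at least $1-\epsilon$ once $n$ is large. The same then holds for some fixed $S$. The argument is unchanged if all outcomes are multiplied by a constant, which makes $\mathbf{er}^*$ as large as desired. □
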